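# The hardness of k-means clustering on Cartesian powers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a set $A$ of positive integers and a dimension $d$ be given in unary, and let $k$ be given in binary. We show that deciding whether the optimal k-means cost of $A^d$ is at most a given bound is NEXP-complete. Approximating this cost within $1+|A|^{-\gamma}$ is NEXP-hard for any fixed $\gamma>0$. For each large enough fixed $d$, the decision problem needs time $N^{\Omega(d)}$ on inputs of length $N$, even nondeterministically. No complexity assumption is used.

## 1 Introduction

For a finite set $S\subset\mathbb R^d$ with weights $w(x)$, equal to 1 unless specified, and a set $C$ of centers, let $\mathrm{cost}(S,C)=\sum_{x\in S}w(x)\min_{c\in C}\|x-c\|^2$. The k-means problem asks for $\mathrm{OPT}_k(S)$, the least cost with at most $k$ centers. On the line it is solved by dynamic programming (see [9]). Vattani [14] and Mahajan, Nimbhorkar and Varadarajan [10] proved it NP-hard in the plane. In high dimension it is NP-hard for $k=2$ [1, 6] and APX-hard for general $k$ [2]. In any fixed dimension $d\ge3$ it is W[1]-hard in $k$ [4]. These results concern explicit lists of points, and the time bounds they give are conditional.

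In this note the input is just a set $A$ on the line, and the set to be clustered is $A^d$. This is fixed-rate vector quantization, with block length $d$, of an i.i.d. source uniform on $A$. Both extremes are well understood. The case $d=1$ is easy, and as $d\to\infty$ at a fixed rate the distortion per coordinate tends to Shannon's distortion-rate function (see [8]), the value of a convex program. We show that in between the problem is provably intractable.

**Definition 1.** *In* power k-means *we are given a set $A$ of positive integers and an integer $d$ in unary, and an integer $k$ and a rational $L$ in binary. The question is whether $\mathrm{OPT}_k(A^d)\le L$. We write $N$ for the input length.*

We prove two lower bounds.

**Theorem 2.** *Power k-means is NEXP-complete. In particular it is not in NP, and for some $c>0$ it cannot be decided in time $O(2^{N^c})$.*

**Theorem 3.** *There are constants $c>0$ and $d_0$ such that, for every fixed $d\ge d_0$, power k-means in dimension $d$ cannot be decided in nondeterministic time $O(N^{cd})$.*

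Guessing a partition of $A^d$ and computing its cost takes time $N^{O(d)}$. So the problem is in NEXP, and Theorem 3 is optimal up to the constant $c$. The output is a single bit, so neither bound comes from having to write down the centers. Theorem 13 extends Theorem 2 to approximation. The set $A$ is always part of the input, and we claim nothing about a fixed source or about constant-factor approximation.

Problems often become NEXP-complete when their instances are described by circuits [11]. That general method does not apply here, since no coordinate of a point of $A^d$ constrains any other. We start instead from the following form of the PCP theorem for NEXP [3]. A map between Boolean cubes is a *projection* if each output bit is a constant, an input bit, or a negated input bit.

**Theorem 4** (Ben-Sasson and Viola [5]). *Let $a\ge1$ be an integer and $\mathcal L\in\mathrm{NTIME}(2^{|x|^a})$. From $x$ one can compute in polynomial time projections $q_1,\dots,q_t:\{0,1\}^r\to\{0,1\}^r$, with $r=O(|x|^a)$, and a circuit $\mathrm{Dec}$ with the following property. If $x\in\mathcal L$, then for some $\pi:\{0,1\}^r\to\{0,1\}$ the circuit accepts $(\pi(q_1(z)),\dots,\pi(q_t(z)))$ for all $z$. If $x\notin\mathcal L$, then for every $\pi$ it accepts for at most half of all $z$.*

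From Vattani's reduction we borrow the idea of heavy rows with two optimal states, together with light points that encode the instance. In our construction every axis-parallel line of a $d$-dimensional grid is such a row. The light points cannot be placed one at a time, so they have to arise as products of light numbers.

For a cluster $Q$ with total weight $w(Q)$ and weighted sum $S(Q)$, call $g(Q)=\|S(Q)\|^2/w(Q)$ its *gain*. We often use the standard identity

$$\sum_{x\in Q}w(x)\|x-c\|^2=\sum_{x\in Q}w(x)\|x\|^2-g(Q)+w(Q)\Big\|c-\frac{S(Q)}{w(Q)}\Big\|^2. \tag{1}$$

## 2 Reduction

Throughout, $d\ge3$. We work with weighted points until Lemma 12. The weight of a point in a Cartesian power is the product of the weights of its coordinates.

We first study a gadget that stores $d$ signs. Let $G=\{-1,0,1\}$ with weights $\mu,1,\mu$. The notation $O_d(\cdot)$ hides a factor $d^{O(1)}$ independent of $\mu$. We take $\mu=d^{-c_0}$ for a large enough absolute integer $c_0$.

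For $\sigma\in\{\pm1\}^d$, let $P_\sigma$ be the partition of $G^d$ into $Q_1=\{x:\langle\sigma,x\rangle\ge1\}$ and its complement. By symmetry the two centroids have the form $\alpha\sigma$ and $-\beta\sigma$. Put $C_\sigma=\{\alpha\sigma,-\beta\sigma\}$. Counting points with one or two nonzero coordinates gives

$$w(Q_1)=d\mu+\tbinom d2\mu^2+O_d(\mu^3),\qquad \langle\sigma,S(Q_1)\rangle=d\mu+2\tbinom d2\mu^2+O_d(\mu^3).$$

Hence $d\alpha=1+(d-1)\mu/2+O_d(\mu^2)$ and $d\beta=d\mu+O_d(\mu^2)$. The number $\theta=d(\alpha-\beta)/2$ therefore satisfies $0.49\le\theta\le(1-\mu)/2$, and

$$\|x-\alpha\sigma\|^2=\|x+\beta\sigma\|^2-2(\alpha+\beta)\big(\langle\sigma,x\rangle-\theta\big). \tag{2}$$

In particular, $C_\sigma$ induces the partition $P_\sigma$. We charge a price for each center by setting

$$\lambda=\mu+(2d-1)\mu^2,\qquad \Phi(C)=\mathrm{cost}(G^d,C)+\lambda|C|,\qquad \Phi^*=\Phi(C_\sigma)=O_d(\mu).$$

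**Lemma 5.** *If $\Phi(C)<\Phi^*+\mu^2/4$, then $\Phi(C)\ge\Phi^*$ and $C$ has exactly two points. For some $\sigma$ they lie within $\sqrt{(\Phi(C)-\Phi^*)/\mu}$ of the two points of $C_\sigma$.*

*Proof.* Let $C$ induce $r$ nonempty clusters, with $Q_0$ containing the origin. Put

$$\Psi=g(Q_0)+\sum_{Q\ne Q_0}(g(Q)-\lambda).$$

By (1), $\Phi(C)$ equals a constant minus $\Psi$, plus $\lambda$ for each unused center, plus the last term of (1) for each cluster.

Call the points $\pm e_a$ *axis points*, and suppose $J$ of them lie outside $Q_0$. The sum of those in $Q_0$ has entries in $\{0,\pm1\}$, at most $J$ of them nonzero. So $g(Q_0)\le\min(d,J)\mu^2+O_d(\mu^3)$.

Let another cluster $Q$ contain $j$ axis points, with sum $s$. If $j=0$, then $g(Q)=O_d(\mu^2)$. Otherwise let $Q'$ consist of its points with exactly two nonzero coordinates. Expanding in $\mu$,

$$g(Q)=\frac{\|s\|^2}{j}\mu+\frac{\mu^2}{j}\sum_{x\in Q'}\Big(2\langle s,x\rangle-\frac{\|s\|^2}{j}\Big)+O_d(\mu^3).$$

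Call $Q$ *wasteful* if $j=0$ or if it contains two opposite axis points. In the latter case $\|s\|^2\le j-2$. In both cases $g(Q)-\lambda\le-\mu/(2d)$.

If $Q$ is not wasteful, then $\|s\|^2=j$. The sum then has at most $\binom j2$ terms equal to 3 and at most $2j(d-j)$ terms equal to 1, and its other terms are negative. This gives

$$g(Q)-\lambda\le-\tfrac{j+1}{2}\mu^2+O_d(\mu^3).$$

Thus $\Psi<0$ if some cluster is wasteful. Otherwise $r\le2d+1$ and

$$\Psi\le\Big(\min(d,J)-\frac J2-\frac{r-1}2\Big)\mu^2+O_d(\mu^3).$$

The bracket is $(d-1)/2$ when $r=2$ and $J=d$, and at most $(d-2)/2$ otherwise. For $P_\sigma$, the expansions before the lemma give $\Psi=(d-1)\mu^2/2+O_d(\mu^3)$.

The hypothesis therefore forces $|C|=r=2$ and $J=d$, with no wasteful cluster. So the axis points outside $Q_0$ are $\sigma_1e_1,\dots,\sigma_de_d$ for some $\sigma$. It also forces the last terms of (1) to sum to at most $\mu^2$. Both clusters weigh at least $\mu$, so the centers are within $O_d(\sqrt\mu)$ of $\sigma/d$ and $0$.

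On $G^d$, the difference $\|x-\sigma/d\|^2-\|x\|^2=(1-2\langle\sigma,x\rangle)/d$ has absolute value at least $1/d$. Hence $C$ induces exactly $P_\sigma$, and (1) finishes the proof. □

We will place a copy of $G^d$ at every point of a grid and make the stored signs solve the following problem.

**Definition 6.** *A* rule system *consists of $d$, an alphabet $[n]$, and a list of $M$ rules $(s_1,s_2,s_3;b_1,b_2)\in[n]^3\times\{\pm1\}^2$. A* field *is a map $\sigma:[n]^d\to\{\pm1\}^d$. Each choice of a rule, a string $i\in[n]^d$ and distinct positions $a_1,a_2,a_3$ with $(i_{a_1},i_{a_2},i_{a_3})=(s_1,s_2,s_3)$ gives the clause*

$$\sigma_{a_1}(i)=b_1\ \ \text{or}\ \ \sigma_{a_2}(i)=b_2 .$$

*Let $\mathrm{sat}(\sigma)$ count the true clauses. A* break *is a pair $i,i+e_a$ with $\sigma_a(i)\ne\sigma_a(i+e_a)$. The* value *$\mathrm{val}$ is the maximum of $\mathrm{sat}(\sigma)$ over fields without breaks.*

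Given a rule system, we build a weighted multiset $X$ on the line. From now on $\tilde O(\cdot)$ hides a factor $(dnM)^{O(1)}$, with an absolute exponent, independent of a new parameter $\varepsilon$. We take $\varepsilon=(dnM)^{-c_1}$ for a large enough absolute integer $c_1$, and set

$$\rho=\varepsilon^2,\qquad \nu=\varepsilon^5,\qquad D=10d,\qquad B=10M,\qquad \eta=\frac{\mu}{10^6M^2},\qquad k=2n^d.$$

Each symbol receives a list of *items* $(e,b)$, with an integer *label* $e$ and $b\in\{0,\pm1\}$. The $R$-th rule gives to $s_1,s_2,s_3$, respectively, the items

$$(B^2+RB+R,\ b_1),\qquad(3B^2-R,\ b_2),\qquad(-4B^2-RB,\ 0).$$

We pad every list to length $3M$ with items $(9B^2,0)$. If three labels sum to zero, then the coefficients of $B^2$, $B$ and $1$ vanish separately. Hence three labels sum to zero exactly when they are the three labels of one rule.

Symbol $s$ contributes the following points to $X$, all translated by $2Ds$.

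- A copy of $G$.
- Two *connectors* $\pm D$, each of weight $\nu$.
- For each item $(e,b)$ of its list and each *side* $\xi\in\{\pm1\}$, two *probes* of weight $\rho$. If $b\ne\xi$, both are at $\xi(\theta/3+3\eta e)$. If $b=\xi$, they are *spread* to $\xi(\theta/3+3\eta e)\pm\eta$.

Every probe is within $\mu/100$ of $\xi\theta/3$.

The multiset $X^d$ splits into *blocks* indexed by $i\in[n]^d$. Inside block $i$ we use coordinates relative to its *origin* $2Di$. We distinguish three kinds of points.

- *Main points* have no connector coordinate and at most two probe coordinates.
- *Links* have exactly one connector coordinate and no probe coordinate.
- *Tests* have no connector coordinate and exactly three probe coordinates.

A block has total weight $O(1)$. Its links weigh $\tilde O(\varepsilon^5)$, its tests weigh $\tilde O(\varepsilon^6)$, and its points of none of these kinds weigh $\tilde O(\varepsilon^7)$.

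Fix a sign vector $\sigma$ and a main point or test $x$. Let $z$ be the sum of $\sigma_ax_a$ over its coordinates from $G$. Let $j$ be the sum of $\sigma_a\xi_a$ over its probe coordinates, where $\xi_a$ is the side. Then $\langle\sigma,x\rangle-\theta$ is within $3\mu/100$ of $z+(j-3)\theta/3$. Since $|j|\le3$ and $1-2\theta\ge\mu$,

$$\langle\sigma,x\rangle-\theta\ \begin{cases}\ge\mu/2&\text{if }z\ge1,\\ \le-\mu/2&\text{if }z\le0\text{ and }(z,j)\ne(0,3).\end{cases} \tag{3}$$

The *ideal centers* of a field $\sigma$ are obtained by placing $C_{\sigma(i)}$ in each block $i$.

**Lemma 7.** *There is a number $L_1$ such that, under the ideal centers of any field with $\Delta$ breaks, the links cost at least $L_1+\nu\Delta$. Equality holds if $\Delta=0$.*

*Proof.* Take a link of block $i$ with coordinate $a$ equal to $\xi D$ and remaining coordinates $y\in G^{d-1}$. Write $\sigma=\sigma(i)$, and let $\sigma_{-a}$ omit coordinate $a$. For $t\in\{\alpha,-\beta\}$, the squared distance from the link to $t\sigma$ is

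$$D^2+\|y\|^2-2Dt\xi\sigma_a+\big(dt^2-2t\langle\sigma_{-a},y\rangle\big).$$

The last bracket has absolute value at most 3. Say that the block *faces* the link if $\sigma_a=\xi$. The nearer center is $\alpha\sigma$ in that case and $-\beta\sigma$ otherwise, so the term $-2Dt\xi\sigma_a$ is $-2D\alpha$ or $-2D\beta$, respectively. The inner products cancel when we sum over $y$. So if each link is served by its own block, the total cost does not depend on the field.

The only other block that can be nearer is $i+\xi e_a$, since all others are at distance at least $2D-2$. That block, if it exists, has a link of the same weight at the same location.

If the pair of blocks is not a break, exactly one of them faces this location. Serving both links from that block saves at least $2D(\alpha-\beta)-6\ge13$ times $\nu w(y)$. The total saving over all $y$ is again independent of the signs. If the pair is a break, both blocks face the location or neither does, and the saving is at most $6\nu w(y)$. The lemma follows since $\sum_yw(y)\ge1$. □

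Let $\omega\ge1$ be the total weight of the points of $G^{d-3}$ with coordinate sum zero, and put $\kappa=8(\alpha+\beta)\eta\omega\rho^3$. Both $\kappa/\varepsilon^6$ and $\varepsilon^6/\kappa$ are $\tilde O(1)$.

**Lemma 8.** *There is a number $L_2$ such that, under the ideal centers of any field $\sigma$, the tests cost exactly $L_2-\kappa\,\mathrm{sat}(\sigma)$.*

*Proof.* Tests are served by their own block. Fix a block and write $\sigma$ for its sign vector. By (2), a test $x$ costs

$$\|x+\beta\sigma\|^2-2(\alpha+\beta)\big(\langle\sigma,x\rangle-\theta\big)_+$$

per unit of weight. Group the tests by fixing the three probe positions, their items and sides, and all other coordinates. Each group has eight points of equal weight.

If we collapse every group to its mean, the tests become invariant under coordinate reflections, so their cost is independent of $\sigma$. Undoing the collapse changes the first term by a variance, which is also independent of $\sigma$. It changes the second term only for groups on which $\langle\sigma,x\rangle-\theta$ takes both signs.

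By (3), such a group has $z=0$ and $\xi_a=\sigma_a$ at all three probe positions. If its labels are $e,e',e''$, then $\langle\sigma,x\rangle-\theta$ equals $3\eta(e+e'+e'')$ plus a term $\pm\eta$ for each spread item. Both signs can occur only if $e+e'+e''=0$, that is, if the items come from one rule. These choices of positions and items correspond bijectively to the clauses of the block, and the spread items correspond to the true literals.

The positive parts sum over the group to $0$ if no literal is true. They sum to $4\eta$ if one literal is true, and again to $4\eta$ if both are. Summing over the other $d-3$ coordinates, each true clause saves exactly $\kappa$. □

Next we show that arbitrary centers do essentially no better.

**Lemma 9.** *In time $(dnM)^{O(1)}$ one can compute a rational $L_0$ such that*

$$\mathrm{OPT}_k(X^d)=L_0-\kappa\,\mathrm{val}\pm\tilde O(\varepsilon^7)\,n^d.$$

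*Proof.* For a sign vector $\sigma$, split the main points of block $i$ according to whether $z\ge1$. Membership does not depend on the values of the probe coordinates, and the probes of any symbol have total weight $12M\rho$ and mean zero. So the two parts have the same weights and sums as if all probes were at $0$. By (1) and symmetry, the cost $F_i$ of this split at its centroids is independent of $\sigma$. The centroids are within $\tilde O(\rho)$ of $C_\sigma$, and $F_i\le\Phi^*-2\lambda+\tilde O(\rho)$.

Put $L_0=\sum_iF_i+L_1+L_2$. All sums involved range over points with at most three coordinates not from $G$. The other coordinates matter only through how many equal $1$ and how many equal $-1$. Thus $L_0$ can be computed in the stated time.

For the upper bound, take an optimal field without breaks and use the centroids just described. The main points cost at most $\sum_iF_i$. Compared with the ideal centers, the links and tests pay an extra $\tilde O(\varepsilon^5\rho)=\tilde O(\varepsilon^7)$ per block. The remaining points cost $\tilde O(\varepsilon^7)$ per block. Now apply Lemmas 7 and 8.

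For the lower bound, let $|C|\le k$. Assign each center to a block with nearest origin, and let $C_i$ be the set assigned to block $i$. Define

$$E_i=\mathrm{cost}(\text{main points of block }i,\ C)+\lambda(|C_i|-2)-F_i.$$

Since $\sum_i(|C_i|-2)\le0$, the main points cost at least $\sum_i(F_i+E_i)$. Call block $i$ *regular* if $E_i<\rho^2$.

In a regular block, $\mathrm{cost}(G^d,C)+\lambda|C_i|\le\Phi^*+\tilde O(\rho)<1$, so some center is within distance 1 of the origin. All its main points are then served by centers within $2\sqrt d+1<D$ of the origin, and these centers belong to $C_i$. By Lemma 5, $C_i$ consists of two points within $\tilde O(\sqrt\rho)$ of some $C_{\sigma(i)}$.

By (2) and (3), these two centers split the main points according to whether $z\ge1$. So $E_i$ is exactly the sum of the last terms of (1) for the two parts. It follows that $E_i\ge0$, and that $C_i$ is in fact within $\tilde O(\rho)$ of $C_{\sigma(i)}$.

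Suppose $U$ blocks are irregular. The main points then cost at least $\sum_iF_i+\rho^2U$. Extend $\sigma$ to the irregular blocks arbitrarily.

Call block $i$ *safe* if all blocks $i'$ with $\|i-i'\|<3$ are regular. At most $\tilde O(1)\,U$ blocks are unsafe. A link or test of a safe block is served by a center at distance less than $3D$ from the origin of that block. This center is assigned to a regular block, so it is within $\tilde O(\rho)$ of an ideal center of $\sigma$. In an unsafe block, the entire ideal cost of the links and tests is $\tilde O(\varepsilon^5)$. If $\sigma$ has $\Delta$ breaks, Lemmas 7 and 8 now give

$$\mathrm{cost}(X^d,C)\ \ge\ L_0+\big(\varepsilon^4-\tilde O(\varepsilon^5)\big)U+\nu\Delta-\kappa\,\mathrm{sat}(\sigma)-\tilde O(\varepsilon^7)n^d.$$

The term in $U$ is nonnegative. Finally, for each direction $a$, make $\sigma_a$ constant on every line in that direction that contains a break. This removes all breaks and alters at most $n\Delta$ blocks. Hence $\mathrm{sat}(\sigma)\le\mathrm{val}+nd^3M\Delta$. Since $\kappa nd^3M\le\nu$, the lower bound follows. □

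The error in Lemma 9 is proportional to the number of blocks, so we need rule systems that are hard to approximate. We pass through a gap version of the dependency quantified Boolean formulas of Peterson, Reif and Azhar [12].

A *dependency system* consists of an integer $m$, Boolean variables $v$ with sets $I_v\subseteq[m]$, and a circuit $\psi$ that reads a string $u\in\{0,1\}^m$ and the variables. A *strategy* makes each $v$ a function of the bits of $u$ in $I_v$. Its *error* is the fraction of strings $u$ on which $\psi$ rejects.

**Lemma 10.** *Let $\mathcal L$, $x$ and $r$ be as in Theorem 4. In polynomial time one can compute a dependency system with $m=2r$ and a number $\delta\ge1/\mathrm{poly}(|x|)$ with the following property. If $x\in\mathcal L$, some strategy has error $0$. Otherwise every strategy has error at least $\delta$.*

*Proof.* Write $u=(z,z')$ with $z,z'\in\{0,1\}^r$. The image $S_j$ of $q_j$ is an affine subspace over $\mathbb F_2$, and $q_j(z)$ is uniform on it. Order the queries so that $|S_1|\le\dots\le|S_t|$. Introduce a variable $v_j$ depending on the bits of $z$ that $q_j$ reads. Any strategy then has $v_j=\pi_j(q_j(z))$ for some function $\pi_j$ on $S_j$. We add checks that make these functions nearly agree.

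Let $\delta_0=1/(4t^2)$. For each pair $j<l$ such that $W=S_j\cap S_l$ has more than $\delta_0|S_l|$ elements, do the following. Choose $J\subseteq[r]$ such that restriction to $J$ is a bijection from $W$ to $\{0,1\}^J$. For $p\in\{j,l\}$, the string $q_p(z)_J$ takes all values, so its bits are literals of distinct bits of $z$.

For $0\le a\le|J|$, let $y^{p,a}$ consist of the first $a$ bits of $q_p(z)_J$ and the last $|J|-a$ bits of $z'_J$. Add a variable $f^{p,a}$ depending on the bits of $u$ that occur in $y^{p,a}$. We regard it as a function on $\{0,1\}^J$ evaluated at $y^{p,a}$. The variables $f^{j,0}$ and $f^{l,0}$ are identified. The checks for this pair are:

- $f^{p,a}=f^{p,a-1}$ whenever $y^{p,a}=y^{p,a-1}$;
- $v_p=f^{p,|J|}$ whenever $q_p(z)\in W$.

The circuit $\psi$ accepts if all checks pass and $\mathrm{Dec}(v_1,\dots,v_t)$ accepts.

If $x\in\mathcal L$, take $\pi$ from Theorem 4. Let each $\pi_j$ be its restriction to $S_j$, and let each $f^{p,a}$ be its restriction to $W\cong\{0,1\}^J$. This strategy has error $0$.

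Conversely, let a strategy have error $\varphi<\delta:=\delta_0/(4r+2/\delta_0)$. The event $y^{p,a}=y^{p,a-1}$ has probability $1/2$, and given this event the common string is uniform. So consecutive functions $f^{p,a}$ differ on at most a $2\varphi$ fraction of $\{0,1\}^J$. The event $q_p(z)\in W$ has probability at least $\delta_0$. So $\pi_p$ and $f^{p,|J|}$ differ on at most a $\varphi/\delta_0$ fraction of $W$.

Therefore $\pi_j$ and $\pi_l$ disagree on at most $\delta_0|S_l|$ points. The same holds trivially for the pairs without checks. Define $\pi(y)=\pi_j(y)$ for the least $j$ with $y\in S_j$, and arbitrarily if there is no such $j$. Then $\pi$ is accepted with probability at least $1-\varphi-t^2\delta_0>1/2$, so $x\in\mathcal L$. □

**Lemma 11.** *Suppose we are given a dependency system, $\delta\in(0,1]$, and positive integers $\ell,h,d$ with $\ell h\ge m$ and $d\ge\ell+2$. Suppose we are also given a lower bound $p>0$ on the probability that $d-2$ independent uniform elements of $[\ell]$ cover $[\ell]$. In time polynomial in the size of the system, $2^h$, $d$, $1/\delta$ and $1/p$, one can compute a rule system of dimension $d$ and an integer $\tau$ such that:*

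*(a) if some strategy has error $0$, then $\mathrm{val}\ge\tau$;*

*(b) if every strategy has error at least $\delta$, then $\mathrm{val}\le\tau-n^{d-3}$.*

*Proof.* Add unused bits so that $m=\ell h$, and divide the bits into $\ell$ groups of size $h$. We identify the truth values $0,1$ of variables with the signs $+1,-1$.

*Local constraints.* For each bit $c$, add a variable $\hat u_c$ with dependency set $\{c\}$, and let $\psi$ read it in place of $u_c$. Convert $\psi$ to a 3-CNF using gate variables, and apply the seven-out-of-ten gadget of Garey, Johnson and Stockmeyer [7]. We obtain a 2-CNF $\Theta$ and a number $\zeta$ such that no assignment satisfies more than $\zeta$ clauses. An input of $\psi$ extends to an assignment satisfying $\zeta$ clauses exactly when $\psi$ accepts it. Give the auxiliary variables dependency set $[m]$, and let $V$ be the set of all variables.

For arbitrary functions $f_v:\{0,1\}^m\to\{\pm1\}$, the *requirement* $(v,c,\chi)$ at $u$ is the equation $f_v(u\oplus e_c)=\chi f_v(u)$. We impose $(v,c,+1)$ for all $c\notin I_v$, and $(\hat u_c,c,-1)$ for all $c$. Call $u$ *faulty* if a requirement fails at $u$, or if the values $f_v(u)$ satisfy fewer than $\zeta$ clauses of $\Theta$.

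In case (a), there are functions with no faulty point. In case (b), we claim that for any functions the faulty fraction $\varphi$ is at least $\delta'=\delta/(1+m|V|)$.

To see this, take independent uniform $u,u^*$. Change the bits of $u$ outside $I_v$ to those of $u^*$, one at a time. Every intermediate point is uniform, so $f_v$ changes with probability at most $m\varphi$. For the variables $\hat u_c$ we change all bits instead, and find that $(-1)^{u_c}f_{\hat u_c}(u)$ differs from its value at $u^*$ with probability at most $m\varphi$.

Fix $u^*$ so that the union of these events has probability at most $m|V|\varphi$. Outside this union, the $\hat u_c$ spell $u\oplus u^0$ for a fixed $u^0$, and the other variables agree with functions that have the allowed dependencies. Translating by $u^0$ gives a strategy of error at most $(1+m|V|)\varphi$. This proves the claim.

*The rules.* The alphabet consists of $V$ and of $K$ copies of each *memory symbol* $(j,z)\in[\ell]\times\{0,1\}^h$, with $K$ chosen below. A memory symbol represents the vector in $\mathbb F_2^m$ that equals $z$ on group $j$ and zero elsewhere. If $s$ is a memory symbol and $c$ is a bit of its group, let $s^c$ be the symbol with that bit flipped and the same copy number.

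For each symbol $t$ we define a 2-CNF $\Theta_t$ in variables $y_s$, one for each symbol $s$, together with a nonnegative *deficit* for every assignment.

- If $t$ is a memory symbol, $\Theta_t$ is $\Theta$ in the variables $y_v$, $v\in V$. The deficit is $\zeta$ minus the number of true clauses.
- If $t=v\in V$, take the equation $y_{s^c}=\chi y_s$ for each requirement $(v,c,\chi)$ and each memory symbol $s$ of the group of $c$. Write it as two clauses, at least one of which is always true. The deficit is the number of false equations.

A *slice* is an ordered triple of distinct positions $(a_1,a_2,a_3)$ together with symbols at all positions other than $a_1,a_2$. Its *context* is the symbol at $a_3$. A field without breaks defines two assignments on each slice. Namely, $y_s$ is the value of $\sigma_{a_1}$ when $i_{a_2}=s$, and $y'_s$ is the value of $\sigma_{a_2}$ when $i_{a_1}=s$. The rule $(s',s,t;b,b')$ contributes the clause "$y_s=b$ or $y'_{s'}=b'$" to every slice with context $t$, and nothing else.

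For each context $t$, include rules for the clauses of $\Theta_t$, reading the first literal from $y$ and the second from $y'$. A unit clause repeats its literal. For each $s$, also include $H$ copies of the two clauses expressing $y_s=y'_s$, where $H$ bounds the number of clauses of every $\Theta_t$.

Within a slice, changing $y'_s$ to agree with $y_s$ never lowers the number of true clauses. Let $\mathrm{def}(\sigma)$ be the sum of the deficits of $y$ over all slices. Then

$$\mathrm{sat}(\sigma)\le\tau_0-\mathrm{def}(\sigma),$$

with equality if $y=y'$ in every slice. The constant $\tau_0$ is easy to compute, since each context occurs in $d(d-1)(d-2)n^{d-3}$ slices.

Put $E=d^4(\zeta|V|+m|V|^2)$, $K=\lceil2(E+1)/(\delta'p)\rceil$ and $\tau=\tau_0-En^{d-3}$.

*Case (a).* Take functions $f_v$ with no faulty point. Suppose the symbols of $i$ outside position $a$ are one variable $v$ and $d-2$ memory symbols whose vectors sum to $u$. Then set $\sigma_a(i)=f_v(u)$. In all other cases set $\sigma_a(i)=1$. This value depends only on the multiset of symbols outside position $a$. So there are no breaks, and $y=y'$ in every slice.

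A slice has deficit zero unless one of its fixed symbols other than the context lies in $V$. At most $d^4|V|n^{d-3}$ such slices have a memory context, and each has deficit at most $\zeta$. At most $d^4|V|^2n^{d-4}$ have a context in $V$, and each has deficit at most $mn$. Hence $\mathrm{def}(\sigma)\le En^{d-3}$.

*Case (b).* Let $\sigma$ have no breaks. Consider the strings $Z$ of $d-2$ memory symbols in which every group occurs. Since $n\ge K\ge2d|V|$, there are at least $p(n-|V|)^{d-2}\ge pn^{d-2}/2$ of them. Varying the $h$ bits of the first symbol of each group partitions these strings into copies of $\{0,1\}^m$.

On each copy, apply the claim to $f_v(Z)=\sigma_1(*,v,Z)$, where the first symbol is irrelevant. In total, at least $\delta'pn^{d-2}/2$ strings $Z$ are faulty.

If $\Theta$ falls short at $Z$, then the slice with positions $(1,2,3)$ and fixed symbols $Z$ has positive deficit. If a requirement $(v,c,\chi)$ fails at $Z$, let $s$ be the first symbol of the group of $c$, at position $a$ of $(*,v,Z)$. Then the equation $y_{s^c}=\chi y_s$ fails in the corresponding slice with positions $(1,a,2)$.

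In both cases $Z$ can be recovered from the slice and, in the second case, the index $s$ of the equation. So different strings contribute different units of deficit, and $\mathrm{def}(\sigma)\ge\delta'pn^{d-2}/2\ge(E+1)n^{d-3}$. □

It remains to remove the weights. As in [14], a weighted point becomes a tight group of distinct points.

**Lemma 12.** *Fix a rational $\gamma\in(0,1]$. From a rule system and an integer $\tau$ one can compute an instance $(A,d,k,L)$, in time polynomial in $d$, $n$, $M$ and the bit length of $\tau$, such that:*

*(a) if $\mathrm{val}\ge\tau$, then $\mathrm{OPT}_k(A^d)\le L$;*

*(b) if $\mathrm{val}\le\tau-n^{d-3}$, then $\mathrm{OPT}_k(A^d)>(1+|A|^{-\gamma})L$.*

*Moreover $\max A\le|A|^{1+\gamma}$, $d\le|A|^\gamma$ and $k\le|A|^{\gamma d}$.*

*Proof.* Multiply the weights of $X$ by $P=\varepsilon^{-\lceil8/\gamma\rceil}/\mu$. They become integers, with total $W\ge P$. Let $\Lambda=W\varepsilon^{-7}$. At least $W$ multiples of $1/\Lambda$ lie within $\varepsilon^7$ of any real number. So we can replace each point by as many such multiples as its weight, keeping all of them distinct. Multiplying by $\Lambda$ gives a set $A$ of $W$ positive integers, with $\max A=\tilde O(\varepsilon^{-7})W$. The three size bounds follow from $|A|^\gamma\ge\varepsilon^{-8}$.

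The multiset $X^d$ has diameter $\tilde O(1)$ and total weight $O(n^d)$, and optimal centers can be taken in the convex hull of the points. So the rounding changes the normalized optimum by $\tilde O(\varepsilon^7)n^d$. By Lemma 9,

$$Y:=\frac{\mathrm{OPT}_k(A^d)}{\Lambda^2P^d}=L_0-\kappa\,\mathrm{val}\pm\tilde O(\varepsilon^7)n^d.$$

By the choice of $\varepsilon$, both the error term and $\varepsilon^7n^d$ are below $\kappa n^{d-3}/4$. Using ideal centers shows also that $Y\le n^d$.

Let $L'=L_0-\kappa(\tau-n^{d-3}/2)$ and $L=\Lambda^2P^dL'$. In case (a), $Y\le L'$. In case (b), $Y>L'+\varepsilon^7n^d$. Then $L'<n^d$, and so $Y>(1+|A|^{-\gamma})L'$. □

*Proof of Theorem 2.* Let $\mathcal L\in\mathrm{NEXP}$ and apply Lemma 10. Next apply Lemma 11 with $h=1$, $\ell=m$ and $d=m^2+2$. The probability of missing a group is at most $me^{-m}\le1/2$, so we may take $p=1/2$. Lemma 12 then completes a polynomial-time reduction from $\mathcal L$.

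By the nondeterministic time hierarchy theorem [13], some language $\mathcal L_0$ lies in $\mathrm{NTIME}(2^{|x|})$ but not in $\mathrm{NTIME}(2^{|x|/2})$. Reducing from $\mathcal L_0$ gives the last two assertions. □

*Proof of Theorem 3.* Fix $d$ and apply Lemma 10 to $\mathcal L_0$, so that $m=O(|x|)$. Apply Lemma 11 with $\ell=d-2$, $h=\lceil m/\ell\rceil$ and $p=\ell^{-\ell}$. Then apply Lemma 12 with $\gamma=1$.

The degrees of the polynomials in these lemmas do not depend on $d$. So there is an absolute constant $c'$ such that, for all long enough $x$, the running time of the reduction and the output length $N$ are at most $2^{c'|x|/d}$. Take $d\ge\max(3,4c')$ and $c=1/(4c')$. A nondeterministic algorithm running in time $O(N^{cd})$ would put $\mathcal L_0$ in $\mathrm{NTIME}(2^{|x|/2})$, a contradiction. □

The same reduction shows that the hardness survives approximation, even for a nearly dense set of integers and with few centers relative to the number of points.

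**Theorem 13.** *For every fixed $\gamma>0$, it is NEXP-hard to distinguish $\mathrm{OPT}_k(A^d)\le L$ from $\mathrm{OPT}_k(A^d)>(1+|A|^{-\gamma})L$, with the input encoded as in Definition 1. This holds even when $\max A\le|A|^{1+\gamma}$, $d\le|A|^\gamma$ and $k\le|A^d|^\gamma$.*

*Proof.* Decreasing $\gamma$ only strengthens the statement, so assume it is rational and at most 1. Use this $\gamma$ when applying Lemma 12 in the proof of Theorem 2. □

## References

[1] D. Aloise, A. Deshpande, P. Hansen, P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning* 75, 2009.

[2] P. Awasthi, M. Charikar, R. Krishnaswamy, A. K. Sinop. The hardness of approximation of Euclidean k-means. *Proceedings of SoCG*, 2015.

[3] L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1, 1991.

[4] T. Bai, F. Fomin, X. Xu. Exact Euclidean k-means: faster in the plane, hard beyond it. arXiv:2612.26377, 2026.

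[5] E. Ben-Sasson, E. Viola. Short PCPs with projection queries. *Proceedings of ICALP*, 2014.

[6] S. Dasgupta, Y. Freund. Random projection trees for vector quantization. arXiv:0805.1390, 2008.

[7] M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1, 1976.

[8] R. M. Gray, D. L. Neuhoff. Quantization. *IEEE Transactions on Information Theory* 44, 1998.

[9] A. Grønlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider, M. Song. Fast exact k-means, k-medians and Bregman divergence clustering in 1D. arXiv:1701.07204, 2017.

[10] M. Mahajan, P. Nimbhorkar, K. Varadarajan. The planar k-means problem is NP-hard. *Lecture Notes in Computer Science* 5431, 2009.

[11] C. H. Papadimitriou, M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71, 1986.

[12] G. Peterson, J. Reif, S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Computers & Mathematics with Applications* 41, 2001.

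[13] J. I. Seiferas, M. J. Fischer, A. R. Meyer. Separating nondeterministic time complexity classes. *Journal of the ACM* 25, 1978.

[14] A. Vattani. The hardness of k-means clustering in the plane. Manuscript, University of California, San Diego.
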